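\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Identifying Local Average Responses\\ Using a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surveys that send reminders hear from progressively more reluctant subjects.
\citet{heg} show that accumulated requests identify the average of the requested variable among the subjects whom additional requests persuade to respond.
We give a shorter proof of their theorem under the same assumptions.
Each period's expected contribution to the recorded responses is an increment of one fixed function of accumulated requests, so the contributions telescope.
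The argument never computes when a given request arrives, and it allows several requests in one period.
\end{abstract}

\section{Introduction}
Many people who are asked for data do not supply it, and those who do may differ from those who do not.
Data collectors commonly react by asking again.
Besides enlarging the sample, repeated requests reveal how answers vary with reluctance to answer, which is the information that a nonresponse correction needs.

The use of variation in response rates to correct for selection goes back to \citet{heckman}.
\citet{behaghel} obtain such variation from the number of contact attempts, and \citet{dutz} obtain it from randomized incentives and reminders.
\citet{heg}, henceforth HEG, record requests and responses in a panel and carry each response forward in time.
Their Theorem 1 states that an instrumental variables ratio in this panel equals a local average response.
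The difficulty is that a carried-forward response was given at an earlier date, which depends on both the subject's reluctance and the request schedule.

The only proof of this theorem that we know is HEG's own.
It expands the carried-forward response into a double sum over periods and request numbers, moves potential responses from different periods to a common period, and shows that the probabilities of each request's possible arrival dates sum to one.
It then collapses the sum over requests and finally uses the assumption that reports are accurate on average.

Our contribution is a proof that uses accuracy first.
Once this is done, every period contributes an increment of the same function, and a single sum over periods telescopes.
The double sum, the change of period, and the arrival probabilities all disappear.
Two ingredients are borrowed.
Writing a response choice as a change in willingness to respond is the second line of HEG's proof, and the closing step from a ratio to a complier mean is that of \citet{imbens}.
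Decomposing an outcome into increments is also a familiar device in this literature, notably in \citet{angrist}.

Section \ref{sect:theory} states the model and gives the proof.
Section \ref{sect:application} applies the same calculation to reports that drift over time.

\section{Identification With Repeated Requests}\label{sect:theory}
The model, the five conditions, and the theorem in this section are HEG's, and we keep their notation.

\subsection{Modeling Requests and Responses}
A randomly drawn subject $i$ is followed over periods $t=0,1,\dots,T$.
The variable of interest, $Y_i^*$, is fixed over time and unobserved.
The number of requests received through period $t$ is $R_{it}\in\{0,\dots,\bar r\}$, with $R_{i0}=0$ and $R_{it}-R_{i,t-1}\in\{0,1\}$.

Given $r$ requests at time $t$, the indicator $S_{it}(r)\in\{0,1\}$ records whether the subject would be willing to respond, and $Y_{it}(1,r)$ is the answer the subject would give.
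A subject responds only in the first period of willingness, so the \textit{response choice} is
\[
S_{it}=S_{it}(R_{it})\prod_{s=0}^{t-1}\bigl(1-S_{is}(R_{is})\bigr).
\]
Nobody responds in period zero: $S_{i0}=0$.
The panel records the \textit{retained response choice} and the \textit{retained response},
\[
\hat S_{it}=\sum_{s=0}^{t}S_{is},
\qquad
\hat Y_{it}=\sum_{s=0}^{t}S_{is}\,Y_{is}(1,R_{is}).
\]
Both are observed, and both equal zero until the subject responds.

\subsection{Local Average Response Assumptions}
Each condition is imposed for all periods and all request counts.
The first two say that requests are unrelated to potential behavior and do not change answers.

\begin{condition}[Intertemporal Independence]\label{c:ind}
$\bigl(Y_{it}(1,r),S_{it}(r)\bigr)\indep(R_{i,t-1},R_{it},\dots,R_{iT})$ for $t\ge1$.
\end{condition}

\begin{condition}[Exclusion]\label{c:exc}
$Y_{it}(1,r)$ does not depend on $r$. We write it as $Y_{it}(1)$.
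\end{condition}

The next two say that willingness is stable over time and rises with requests.

\begin{condition}[Intertemporal Monotonicity]\label{c:mon}
$S_{it}(r)$ is nondecreasing in $r$ and does not depend on $t$. We write it as $S_i(r)$.
\end{condition}

\begin{condition}[Relevance]\label{c:rel}
$P(r)=\E[S_i(r)]$ is strictly increasing in $r$.
\end{condition}

The last permits reporting errors, provided that they average to zero and are unrelated to willingness.

\begin{condition}[Accurate Aggregate Compliance]\label{c:acc}
The error $Y_{it}(1)-Y_i^*$ has mean zero and is independent of $S_i(r)$.
\end{condition}

\subsection{A Telescoping Identification Proof}
The \textit{local average response} for $r>r'$ is the mean of $Y_i^*$ among subjects who are willing after $r$ requests but unwilling after $r'$.
The theorem expresses it in terms of observed variables.

\begin{theorem}[HEG]\label{thm:main}
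Suppose that Conditions \ref{c:ind}--\ref{c:acc} hold, and let $r>r'$.
Let $t$ and $t'$ be periods, equal or not, such that the events $\{R_{it}=r\}$ and $\{R_{it'}=r'\}$ have positive probability and the two means in the numerator below are finite.
Then
\begin{equation}\label{eq:main}
\E[Y_i^*\mid S_i(r)-S_i(r')=1]
=\frac{\E[\hat Y_{it}\mid R_{it}=r]-\E[\hat Y_{it'}\mid R_{it'}=r']}
      {\E[\hat S_{it}\mid R_{it}=r]-\E[\hat S_{it'}\mid R_{it'}=r']}.
\end{equation}
\end{theorem}

\begin{proof}
Let $G(k)=\E[Y_i^*S_i(k)]$ for $0\le k\le r$.
These means exist whenever $Y_i^*$ has a finite mean; the last paragraph shows that they exist in any case.

The binary sequence $S_i(R_{is})$ starts at $S_i(0)=S_{i0}=0$ and is nondecreasing in $s$ by monotonicity.
The subject responds when it turns to one, so for $s\ge1$,
\begin{equation}\label{eq:jump}
S_{is}=S_i(R_{is})-S_i(R_{i,s-1}).
\end{equation}
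For $1\le s\le t$ and $k\le r$, independence and then accuracy give
\begin{equation}\label{eq:key}
\E[Y_{is}(1)S_i(k)\mid R_{i,s-1},R_{is},R_{it}]=\E[Y_{is}(1)S_i(k)]=G(k),
\end{equation}
because $\E[(Y_{is}(1)-Y_i^*)S_i(k)]=0\cdot P(k)$.
Therefore
\begin{equation}\label{eq:telescope}
\begin{aligned}
\E[\hat Y_{it}\mid R_{it}=r]
&=\sum_{s=1}^{t}\E\bigl[Y_{is}(1)S_i(R_{is})-Y_{is}(1)S_i(R_{i,s-1})\bigm| R_{it}=r\bigr]\\
&=\sum_{s=1}^{t}\E\bigl[G(R_{is})-G(R_{i,s-1})\bigm| R_{it}=r\bigr]\\
&=G(r).
\end{aligned}
\end{equation}
The first equality uses (\ref{eq:jump}) and exclusion.
The second conditions term $s$ on $R_{i,s-1}$ and $R_{is}$ as well, which makes them constants no larger than $r$, and applies (\ref{eq:key}) at each.
The third telescopes, with $G(R_{i0})=G(0)=0$.

Summing (\ref{eq:jump}) gives $\hat S_{it}=S_i(R_{it})$, so $\E[\hat S_{it}\mid R_{it}=r]=P(r)$ by independence.
The same two formulas hold at $(t',r')$, trivially so if $t'=0$.
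The right side of (\ref{eq:main}) is thus
\[
\frac{G(r)-G(r')}{P(r)-P(r')}
=\frac{\E\bigl[Y_i^*\,(S_i(r)-S_i(r'))\bigr]}{\E[S_i(r)-S_i(r')]}.
\]
This is the left side, since $S_i(r)-S_i(r')$ is binary by monotonicity and has positive mean by relevance.

It remains to justify the means above when $Y_i^*$ is not integrable.
Choose a request path $0=a_0\le\dots\le a_t=r$ of positive probability.
Put $D_s=S_i(a_s)-S_i(a_{s-1})$ and $A_s=\{R_{i,s-1}=a_{s-1},R_{is}=a_s,R_{it}=r\}$.
On $A_s$ we have $D_s=S_{is}$, so independence at $a_s$ and at $a_{s-1}$ gives, for every $M>0$,
\[
\E[\min(|Y_{is}(1)|,M)D_s]
=\E[\min(|Y_{is}(1)|,M)D_s\mid A_s]
\le\E\bigl[|\hat Y_{it}|\bigm| A_s\bigr]<\infty .
\]
Letting $M\to\infty$ shows that $Y_{is}(1)D_s$ is integrable.
The errors are integrable by Condition \ref{c:acc}, so each $Y_i^*D_s$ is integrable, and hence so is their sum $Y_i^*S_i(r)$.
Since $S_i(k)\le S_i(r)$ for $k\le r$, every $Y_i^*S_i(k)$ and $Y_{is}(1)S_i(k)$ used above is integrable too.
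\end{proof}

\subsection{Practical Considerations Regarding the Time Index}
The proof is complete, but three features of the time index deserve comment, since they affect how the theorem is read and used.

\subsubsection{Pooling Periods}
In practice the means in (\ref{eq:main}) are taken over all retained rows of the panel with a given request count.
Such a mean is a weighted average of period-specific means, and if it is finite then so is each mean that receives positive weight.
Every period yields the same values $G(r)$ and $P(r)$, so (\ref{eq:main}) holds for any choice of retained periods.
This includes the common design $R_{it}=t$, in which request counts vary only across periods.

\subsubsection{Fixed and Random Periods}
We have imposed the conditions separately in each period.
To move potential responses between periods, HEG observe that the schedules $(R_{i,t-1},\dots,R_{iT})$ for different $t$ have different lengths.
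That step treats the period as random.
With periods fixed, it does not follow from Conditions \ref{c:ind}--\ref{c:mon} alone: a deterministic schedule satisfies Condition \ref{c:ind} even if $Y_{it}(1)=t$.

Our proof covers the random-period reading as well.
Draw a period $\tau$ independently of the subject, giving each period positive probability, and suppose that Conditions \ref{c:ind} and \ref{c:acc} hold with $\tau$ in place of $t$.
The length of the schedule reveals $\tau$.
Hence, for each fixed $s$, the distribution of $(Y_{is}(1),S_i(k))$ given $(R_{i,s-1},\dots,R_{iT})$ is the pooled distribution of $(Y_{i\tau}(1),S_i(k))$.
Condition \ref{c:ind} therefore holds in each period, and $\E[Y_{is}(1)S_i(k)]=\E[Y_{i\tau}(1)S_i(k)]=G(k)$.
Each period's error is also integrable, because the pooled error is.
The proof uses nothing else from these two conditions.

\subsubsection{Several Requests in One Period}
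HEG's proof uses the restriction $R_{it}-R_{i,t-1}\in\{0,1\}$ twice, and they refine the time index to make it hold.
Ours needs only that $R_{it}$ is nondecreasing, because (\ref{eq:telescope}) telescopes for increments of any size.
The theorem thus applies directly on any time index for which the five conditions hold.

\section{Application: Reports That Drift Over Time}\label{sect:application}
HEG stress that randomizing requests does not protect against answers that change with time.
The telescoping sum gives the size of the resulting bias.
Keep periods fixed and let $Y_i^*$ be integrable.
Retain all five conditions, except that the period-$s$ error now has mean $\delta_s$ instead of zero.
The last expression in (\ref{eq:key}) becomes $G(k)+\delta_sP(k)$, and (\ref{eq:telescope}) becomes
\[
\E[\hat Y_{it}\mid R_{it}=r]
=G(r)+\sum_{s=1}^{t}\delta_s\,\E[P(R_{is})-P(R_{i,s-1})\mid R_{it}=r].
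\]
Each period's drift is weighted by the share of subjects who respond in that period.

For example, suppose that everyone receives a request in period one and a random half receive a reminder in period two.
In period two, the mean retained response is $G(1)+\delta_1P(1)$ without the reminder and $G(2)+\delta_1P(1)+\delta_2(P(2)-P(1))$ with it.
The ratio in (\ref{eq:main}) therefore equals the local average response plus $\delta_2$.
Reminding everyone and comparing period two with period one produces the same two means, and so the same bias.

\section{Conclusion}
Under HEG's conditions, a period in which accumulated requests rise from $a$ to $b$ adds $G(b)-G(a)$ to the expected retained response, whichever period it is.
These increments sum to $G(r)$ among subjects who have received $r$ requests, and identification of local average responses follows by taking a ratio of differences.

\begin{thebibliography}{9}

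\bibitem[Angrist and Imbens(1995)]{angrist}
Angrist, J.~D., and G.~W. Imbens (1995):
``Two-Stage Least Squares Estimation of Average Causal Effects in Models with Variable Treatment Intensity,''
\textit{Journal of the American Statistical Association}, 90(430), 431--442.

\bibitem[Behaghel et~al.(2015)]{behaghel}
Behaghel, L., B.~Cr\'epon, M.~Gurgand, and T.~Le Barbanchon (2015):
``Please Call Again: Correcting Nonresponse Bias in Treatment Effect Models,''
\textit{Review of Economics and Statistics}, 97(5), 1070--1080.

\bibitem[Dutz et~al.(2025)]{dutz}
Dutz, D., I.~Huitfeldt, S.~Lacouture, M.~Mogstad, A.~Torgovitsky, and W.~van Dijk (2025):
``Selection in Surveys: Using Randomized Incentives to Detect and Account for Nonresponse Bias,''
Cowles Foundation Discussion Paper 2451.

\bibitem[Harris, Eckhardt, and Goldfarb(2026)]{heg}
Harris, C., J.~T. Eckhardt, and B.~Goldfarb (2026):
``Correcting Nonresponse Bias Using Panel Data on Data Requests and Responses,''
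arXiv:2404.17693, version dated August 27, 2026 (first posted April 2024).

\bibitem[Heckman(1979)]{heckman}
Heckman, J.~J. (1979):
``Sample Selection Bias as a Specification Error,''
\textit{Econometrica}, 47(1), 153--161.

\bibitem[Imbens and Angrist(1994)]{imbens}
Imbens, G.~W., and J.~D. Angrist (1994):
``Identification and Estimation of Local Average Treatment Effects,''
\textit{Econometrica}, 62(2), 467--475.

\end{thebibliography}

\end{document}
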